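# Projected Newton–Schulz Can Ascend: A Conditioning Barrier and Trapping Cycles for RODE

Claude

*Autonomous unpublished manuscript*

## Abstract

The RODE optimizer conditions its directional step by alternating Newton–Schulz polynomials with projections onto the tangent space of a Frobenius sphere. Its convergence analysis assumes that the result is positively aligned with the momentum. We show that this assumption can fail and cannot be removed. With the published coefficients and any depth $K\ge5$, the iteration turns some momentum into an ascent direction at a $64\times64$ weight of condition number 3, although no singular value of an iterate exceeds $1.25$. Changing the coefficients gives only a bounded benefit: every schedule with fixed regularity margins has an ascent direction once the matrix size and the amplification of small singular values exceed constants determined by those margins. Finally, for polynomial schedules satisfying a positivity condition, a single ascent direction yields a smooth, nonconvex Polyak–Łojasiewicz objective on which RODE is trapped away from stationarity. The trap holds with exact gradients, from an open set of initializations, for every momentum coefficient and all sufficiently small step sizes. Projecting once, after the last polynomial, restores alignment at every depth.

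## 1 Introduction

Muon conditions a momentum matrix by applying odd polynomials to its singular values [1]. The singular vectors are unchanged, so the output is positively aligned with the input whenever the composed polynomial is positive on $(0,1]$.

RODE, introduced by Xu et al. [2], writes a weight as $W=\rho U$ with $\|U\|_F=1$ and moves $U$ along the sphere. To keep its step tangent, it inserts the projection $\mathcal P_U(X)=X-\langle X,U\rangle U$ after every polynomial:

$$
X_0=\frac{M}{\|M\|_F},\qquad X_k=\mathcal P_U\big(p_k(X_{k-1})\big),\qquad Q(U,M)=X_K. \tag{1}
$$

The published implementation takes $K=5$ and, at every step,

$$
p(t)=3.4445\,t-4.7750\,t^3+2.0315\,t^5. \tag{2}
$$

The convergence theorem of [2] rests on its Assumption 5, which requires, along the trajectory,

$$
\langle M,Q(U,M)\rangle\ge c_{\mathrm{NS}}\|M\|_*,\qquad c_{\mathrm{NS}}>0. \tag{3}
$$

A natural improvement would be to derive (3) from the iteration, or to prove convergence without it. Each polynomial step (2) maps a nonzero tangent matrix to one at an acute angle with it, which makes the first route look plausible. We show that neither route is available.

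Call $(U,M)$ an *ascent pair* if $\|U\|_F=1$, $\langle M,U\rangle=0$ and $\langle M,Q(U,M)\rangle<0$. Our contributions are:

- We construct ascent pairs for (2) at every depth $K\ge5$, all at one well-conditioned $64\times64$ weight. The iteration does not blow up in these examples.
- We prove a barrier for all schedules that are $\mu$-regular (Section 3.2). Above a matrix size depending only on $\mu$, such a schedule can avoid ascent pairs only if its amplification is bounded by a constant depending only on $\mu$.
- We turn any ascent pair of a polynomial schedule with positive composition into non-convergence on a smooth Polyak–Łojasiewicz (PL) objective, after adding one row and one column. The same objective works for every momentum coefficient and all sufficiently small step sequences.
- We identify the intermediate projections as the cause. At the size and depths of the first result, omitting them gives (3) with $c_{\mathrm{NS}}=0.64$ on every input.

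## 2 Related Work

**Convergence and failure of Muon.** Muon with finitely many Newton–Schulz steps has stationarity guarantees on smooth problems [3, 4]. The failures known to us involve nonsmooth objectives [5], asymmetric gradient noise [6], or an error floor caused by a constant step size [7, 8]. Rounding can also push the iteration beyond its safe interval [9]. Our trap uses a smooth objective, exact gradients and exact arithmetic, and its gradient floor does not shrink with the step size.

**Modified orthogonalization.** The closest work in spirit is by Smirnova and Kravatskiy [10]. They show that composing the polar factor with an entrywise sign can give ascent on linear objectives. They also construct smooth objectives, depending on the step size and momentum, on which an error-feedback variant diverges. Zhang and Lin [11] show that row normalization weakens alignment by a dimension-dependent factor. Here the added operation is an orthogonal projection onto a hyperplane that contains the input. Refuting convergence by a cycle follows earlier examples for heavy ball [12] and Adam [13].

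**Spectral steps on manifolds.** Yang and Lai [14] review heuristic and iterative solvers for tangent spectral steps. They show that applying a linear minimization oracle to the tangent gradient and projecting once preserves descent. The repair in Appendix D is their construction with a finite polynomial iteration in place of the oracle, and we claim no novelty for it. We know of no earlier counterexample for iteration (1).

## 3 Method

Inner products are Frobenius, and $\|\cdot\|$ is the Frobenius norm. An odd function acts on a matrix through its singular values, and hence entrywise on a diagonal matrix. We write $\bar p=p_K\circ\dots\circ p_1$. Padding with zeros extends an ascent pair to every larger shape.

### 3.1 The RODE update

Let $W_t=\rho_tU_t$ and $\mathcal P_t=\mathcal P_{U_t}$, and let $g_t$ estimate $G_t=\nabla f(W_t)$. Starting from $B_{-1}=0$, RODE computes

$$
\begin{aligned}
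B_t&=\beta\mathcal P_t(B_{t-1})+g_t,\qquad M_t=\mathcal P_t(B_t),\qquad Q_t=Q(U_t,M_t),\\
\rho_{t+1}&=\max\{\rho_t-\eta_{\rho,t}\langle g_t,U_t\rangle,\ 10^{-6}\rho_t\},\\
U_{t+1}&=U_t\cos\theta_t-\frac{Q_t}{\|Q_t\|}\sin\theta_t,\qquad \theta_t=\eta_{\mathrm{dir},t}\|Q_t\|.
\end{aligned}\tag{4}
$$

We write $G_t^\rho=\langle G_t,U_t\rangle$ and $G_t^\perp=\mathcal P_t(G_t)$. Allowing variable step sizes covers fixed-radius RODE and the damped variant RODE-SNR.

### 3.2 Regular schedules

Fix $0<\mu\le1/2$. An odd $C^3$ function $p$ is *$\mu$-regular* if

- **(R1)** $1+\mu\le p'(0)\le1/\mu$;
- **(R2)** $0<p(t)\le1-\mu$ for $0<t\le1$;
- **(R3)** $\mu\le-p'''(t)\le1/\mu$ for $|t|\le\mu$.

Such a map expands small singular values, preserves its working interval with a margin, and bends near zero. It need not be polynomial or monotone.

A schedule $p_1,\dots,p_K$ is $\mu$-regular with radii $R_0\in[1,2]$ and $R_1,\dots,R_K>0$ if every map $t\mapsto p_k(R_{k-1}t)/R_k$ is $\mu$-regular. Its *gain* is $A=\bar p'(0)R_0/R_K$, the amplification of small singular values relative to the working interval.

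For example, (2), the cubic $(3t-t^3)/2$ and the quintic $(15t-10t^3+3t^5)/8$ are $1/50$-regular with all radii equal to $5/4$. So is any schedule mixing them.

### 3.3 Three-block reduction

Both ascent constructions use an identity matrix with one enlarged entry. Fix $u>0$, a positive integer $N$, and $\kappa\in(0,1)$ with $\kappa N$ an integer. Set

$$
U=\frac{\operatorname{diag}(u,I_N)}{\sqrt{u^2+N}},\qquad \sigma=\frac{u^2}{u^2+N},\qquad X(x,d)=\operatorname{diag}\big(-x,\ yI_{\kappa N},\ zI_{(1-\kappa)N}\big),
$$

where

$$
\nu=ux/N,\qquad y=\nu+(1-\kappa)d,\qquad z=\nu-\kappa d .
$$

**Lemma 1 (Reduction).** *The matrices $X(x,d)$ are tangent at $U$, and*

$$
\langle X(x,d),X(x',d')\rangle=\frac{xx'}{1-\sigma}+N\kappa(1-\kappa)\,dd'. \tag{5}
$$

*Let $p$ be odd, with $h(t)=p'(0)t-p(t)$ and $\bar h=\kappa h(y)+(1-\kappa)h(z)$. Then $\mathcal P_U(p(X(x,d)))=X(x^+,d^+)$, where*

$$
x^+=p(x)+\sigma h(x)-(1-\sigma)u\,\bar h,\qquad d^+=p(y)-p(z). \tag{6}
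$$

*Proof.* The last $N$ diagonal entries have mean $\nu$ and variance $\kappa(1-\kappa)d^2$. This gives tangency and (5).

The projection subtracts the same number from each of these entries, which gives $d^+$. Since $X$ is tangent, $\mathcal P_U(p(X))=p'(0)X-\mathcal P_U(h(X))$. The first entry of $\mathcal P_U(h(X))$ is

$$
-h(x)-u\,\frac{-uh(x)+N\bar h}{u^2+N}=-(1-\sigma)\big(h(x)+u\bar h\big),
$$

which gives $x^+$. ∎

## 4 Theory

Appendix A treats the published polynomial. At $U=\operatorname{diag}(3,I_{63})/\sqrt{72}$ and for every $K\ge5$, Theorem 1 gives a nonzero tangent $M$ with

$$
\langle M,Q(U,M)\rangle\le-0.07\,\|M\|_*,\qquad \max_{0\le k\le K}\|X_k\|_{\mathrm{op}}\le1.25. \tag{7}
$$

Appendix B treats all regular schedules. For each $\mu$, Theorem 2 gives one weight of order $O(\mu^{-13})$ and a threshold $A_0=O(\mu^{-31})$. Every $\mu$-regular schedule of gain at least $A_0$ has an ascent pair at that weight. The input to each map stays in its working interval, so clipping or rescaling out-of-range inputs does not help. Since $A\ge(1+\mu)^K$, a regular schedule without ascent pairs at that size also has bounded depth.

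Appendix C turns to the full recurrence (4). Suppose the $p_k$ are odd polynomials with $\bar p'(0)>0$ and $\bar p>0$ on $(0,1]$, and that an ascent pair exists. Theorem 3 then constructs a smooth objective, on matrices with one more row and column, that satisfies the PL inequality

$$
\tfrac12\|\nabla f(W)\|^2\ge\mu_{\mathrm{PL}}\big(f(W)-f^*\big),\qquad \mu_{\mathrm{PL}}>0 .
$$

From an open set of initializations, for every $\beta\in[0,1)$ and all sufficiently small step sizes, exact-gradient RODE satisfies

$$
\|G_t^\perp\|\ge c,\qquad f(W_t)-f^*\ge c\qquad\text{for every }t. \tag{8}
$$

The constant $c>0$ is independent of $\beta$ and of the steps. By Theorem 1, this applies to the published algorithm on $65\times65$ matrices.

With exact gradients, Theorem 1 of [2] bounds the long-run average of $\|G_t^\perp\|^2$ by $O(\eta_{\mathrm{dir}})$. Our trajectories satisfy all of its hypotheses except (3), so that hypothesis cannot be dropped. Likewise, the convergence to an $O(\eta)$ neighborhood that [2] proves for an aligned model under the PL condition does not extend to the implemented algorithm.

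Appendix D gives the contrast. If only the last projection is kept, (2) satisfies (3) at every depth and shape.

## 5 Worked Example

For $K=5$, take

$$
U=\operatorname{diag}(3,I_{63})/\sqrt{72},\qquad M=\operatorname{diag}(-69,\ 4I_{18},\ 3I_{45}).
$$

These are orthogonal because $-207+72+135=0$. Table 1 lists the iterates $X_k=\operatorname{diag}(-x,\,yI_{18},\,zI_{45})$. The proofs do not rely on this table.

**Table 1.** Iteration (1) with the published coefficients, rounded.

| $k$ | $x$ | $y$ | $z$ | $\langle M,X_k\rangle$ |
|---|---|---|---|---|
| 0 | 0.9343 | 0.0542 | 0.0406 | 73.85 |
| 1 | 1.0750 | 0.0842 | 0.0380 | 85.36 |
| 2 | 1.0616 | 0.1624 | 0.0058 | 85.73 |
| 3 | 1.0395 | 0.4203 | −0.0988 | 88.65 |
| 4 | 0.8077 | 1.0781 | −0.3774 | 82.41 |
| 5 | −0.6249 | 1.2186 | −0.5291 | **−26.81** |

The consequence is visible on the perfectly conditioned quadratic $f(W)=\frac12\|W-(U-M)\|^2$. Starting at $W_0=U$, the first RODE step changes the loss by

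$$
1-\cos\theta_0-\frac{\langle M,Q_0\rangle}{\|Q_0\|}\sin\theta_0,
$$

which is positive for every angle $\theta_0\in(0,\pi]$.

## 6 Discussion

**Why the direction reverses.** Most of the momentum lies in the entry $x$, and a small, skewed perturbation $d$ lies in the other entries. The iteration amplifies $d$. Once its larger side saturates, the polynomial creates a radial component. The projection removes that component partly from $x$, with leverage $u$, and $x$ changes sign. Large gain allows $d$ to start so small that its own positive contribution to (5) cannot compensate.

**What the results support.** An unconditional guarantee for RODE requires a change to its conditioner. Removing the intermediate projections restores (3) and saves $K-1$ projections per step.

**Limitations.** These are worst-case results. They do not contradict the conditional theorems or the experiments of [2], and they do not say how often ascent occurs in training. The constants of Theorem 2 are very large, so it does not decide short tuned schedules. Depths $2\le K\le4$ of (2) also remain open. The objective in Theorem 3 depends on the schedule and is nonconvex. We do not know whether permanent trapping at arbitrarily small steps can occur on a strongly convex objective.

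## 7 Conclusion

Interleaving tangent projections with Newton–Schulz steps can reverse the momentum. This happens for RODE's published iteration and, on large enough matrices, for every regular schedule of large enough gain. For the published iteration it prevents convergence on a smooth PL objective. The alignment assumption is therefore essential to the existing analysis, and a single final projection makes it hold.

## Appendix A. Ascent for the Published Polynomial

### A.1 Notation and scalar bounds

Apply Lemma 1 to (2) with $u=3$, $N=63$ and $\kappa=2/7$. Then

$$
y=\frac{x}{21}+\frac57d,\qquad z=\frac{x}{21}-\frac27d,\qquad x^+=\varphi(x)-\Delta,\qquad d^+=p(y)-p(z),
$$

where $\varphi=p+h/8$ and $\Delta=\frac34h(y)+\frac{15}8h(z)$. The inner product (5) is $\frac87xx'+\frac{90}7dd'$.

The derivatives of $p$, $h$ and $\varphi$ are quadratics in $t^2$. Solving them gives:

- $h$ increases on $[-1.18,1.18]$.
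- $p$ increases on $[-0.55,0.55]$ and on $[1.06,\infty)$.
- On $[0.62,\infty)$, $\varphi$ decreases to a minimum of $1.042\ldots$ near $t=1.018$ and then increases.

In particular, $\varphi([0.93,1.1])\subset[1.042,1.091]$.

### A.2 Amplification phase

Suppose $x\in[0.93,1.1]$ and $0\le d\le0.17$. Then $y\in[0.044,0.174]$ and $z\in[-0.005,0.053]$, so $0\le\Delta\le0.021$. Since $y^5\ge z^5$, we obtain

$$
x^+\in[1.02,1.091],\qquad d^+\ge\big(3.4445-4.775(y^2+yz+z^2)\big)d\ge3.24\,d. \tag{9}
$$

Fix $K\ge5$. For $d_0\in[0,0.0153]$, choose $x_0>0$ so that $\|X(x_0,d_0)\|=1$. Then $x_0\in[0.934,0.936]$, and all iterates depend continuously on $d_0$. Consider the conditions

$$
d_k<0.17\quad(k\le K-3),\qquad d_{K-2}<0.52 .
$$

They hold at $d_0=0$. They fail at $d_0=0.0153$, since otherwise (9) would give $d_{K-2}\ge3.24^3\cdot0.0153>0.52$.

Fix the smallest $d_0$ at which they fail. Their non-strict versions still hold there, so (9) applies for $k\le K-3$ and gives $d_k\le0.52/3.24<0.17$. Hence $d_{K-2}=0.52$.

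### A.3 The last two steps

Evaluating at endpoints, using the monotonicity in A.1, gives the following enclosures.

| | $k=K-2$ | $k=K-1$ | $k=K$ |
|---|---|---|---|
| $x$ | $[1.02,\,1.091]$ | $[0.797,\,0.855]$ | $[-0.72,\,-0.58]$ |
| $d$ | $0.52$ | $[1.445,\,1.465]$ | $[1.73,\,1.76]$ |
| $y$ | $[0.42,\,0.424]$ | $[1.07,\,1.088]$ | $[1.20,\,1.23]$ |
| $z$ | $[-0.1,\,-0.096]$ | $[-0.381,\,-0.372]$ | $[-0.54,\,-0.52]$ |
| $\varphi(x)$ | $[1.042,\,1.091]$ | $[1.145,\,1.202]$ | |
| $\Delta$ | $[0.236,\,0.245]$ | $[1.785,\,1.856]$ | |

**Theorem 1 (Ascent at every depth $K\ge5$).** *Let every $p_k$ be (2), and let $U=\operatorname{diag}(3,I_{63})/\sqrt{72}$. For each $K\ge5$, there is a nonzero tangent $M$ satisfying (7).*

*Proof.* Take $M=X(x_0,d_0)$ from A.2. The spectral bound follows from A.2 and the table. Both $y_0$ and $z_0$ are positive, so $\|M\|_*=4x_0\le3.744$. Finally,

$$
\langle M,X_K\rangle\le-\tfrac87(0.934)(0.58)+\tfrac{90}7(0.0153)(1.76)<-0.27<-0.07\,\|M\|_* .\qquad∎
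$$

## Appendix B. The Barrier for Regular Schedules

### B.1 Parameters and one-step estimates

Apply Lemma 1 with $\kappa=1/3$, $u=162\mu^{-4}$, and $N$ the smallest multiple of 3 with $N\ge120u^2\mu^{-5}$. Then $u/N\le\mu/3$ and $\sigma\le u^2/N\le1/9$. Set $A_0=64N^2\mu^{-5}$.

Consider a $\mu$-regular schedule of gain $A\ge A_0$. Dividing $X_k$ by $R_k$, we may assume that each $p_k$ satisfies (R1)–(R3) and that $\|X_0\|=1/R_0\in[\frac12,1]$.

Write $a_k=p_k'(0)$ and $h_k(t)=a_kt-p_k(t)$. On $[-1,1]$ we have $|h_k|\le1/\mu$. Integrating (R3) gives $0\le h_k'\le\mu/2$ and $|h_k|\le\mu^2/6$ on $[-\mu,\mu]$.

Suppose $|x_{k-1}|\le1$ and $0\le d_{k-1}\le\mu$, so that $y,z\in[-\mu,\mu]$. Since $a_k-\mu/2\ge(1+a_k)/2\ge\sqrt{a_k}$, the mean value theorem gives

$$
\sqrt{a_k}\,d_{k-1}\le d_k\le a_kd_{k-1}. \tag{10}
$$

Let $S_k(d)$ be the value of $\bar h$ when $\nu=0$:

$$
S_k(d)=\tfrac13\big[h_k(2d/3)-2h_k(d/3)\big]=\tfrac13\int_0^{d/3}\!\!\int_0^{d/3}h_k''(s+t)\,ds\,dt .
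$$

By (R3), $\mu t\le h_k''(t)\le t/\mu$ on $[0,\mu]$, so

$$
\frac{\mu d^3}{81}\le S_k(d)\le\frac{d^3}{81\mu}\qquad(0\le d\le\mu). \tag{11}
$$

Also $|\bar h-S_k(d)|\le|\nu|\mu/2\le u\mu/(2N)$. Thus (6) becomes

$$
x_k=p_k(x_{k-1})-uS_k(d_{k-1})+e_k,\qquad |e_k|\le\frac{u^2}{N}\Big(\frac1\mu+\frac{27}{\mu^2}+\frac\mu2\Big)\le\frac{\mu^3}4. \tag{12}
$$

### B.2 Choice of input

Let $\delta=\mu/\sqrt{a_1\cdots a_{K-1}}$. Since $a_K\le1/\mu$ and $A\ge A_0$, we have $\delta\le\mu^3/(8N)$. For $d_0\in[0,\delta]$, choose $x_0>0$ so that $\|X(x_0,d_0)\|=1/R_0$. By (5), $1/3\le x_0<1$.

Consider the conditions $|x_k|<1$ and $|d_k|<\mu$ for all $k\le K-1$. They hold at $d_0=0$, by (12) and (R2). They fail at $d_0=\delta$, since otherwise (10) would give $d_{K-1}\ge\mu$.

Fix the smallest $d_0$ at which they fail. By continuity, their non-strict versions hold there. Hence (10)–(12) apply at every step, and $d_k$ is strictly increasing. Moreover, $x_k\le1-\mu+\mu^3/4<1$ for $k\ge1$. Two cases remain.

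*Case 1: $d_{K-1}=\mu$.* Then $uS_K(\mu)\ge2$ by (11), so $x_K\le-1$ by (12).

*Case 2: $x_j=-1$ for some $1\le j\le K-1$.* By (12) and (R2),

$$
uS_j(d_{j-1})\ge\mu-\mu^3/4\ge\mu/2 .
$$

For $k>j$, the growth of $d_k$ and (11) give $uS_k(d_{k-1})\ge\mu^2\,uS_j(d_{j-1})\ge\mu^3/2$. Since $p_k\le0$ on $[-1,0]$, induction in (12) gives $x_k\le-\mu^3/4$ for all $k>j$.

**Theorem 2 (Conditioning barrier).** *Let $u$, $N$ and $A_0$ be as in B.1, and let $U=\operatorname{diag}(u,I_N)/\sqrt{u^2+N}$. Every $\mu$-regular schedule of gain at least $A_0$ has an ascent pair $(U,M)$ whose iterates satisfy $\|X_k\|_{\mathrm{op}}\le R_k$ for $k<K$.*

*Proof.* Take $M=X(x_0,d_0)$ from B.2, where the spectral bounds were established. In both cases $x_K\le-\mu^3/4$, and (10) gives $d_K\le1$. By (5), in the rescaled units,

$$
\langle X_0,X_K\rangle\le-\frac{\mu^3}{12}+\frac{2N}{9}\cdot\frac{\mu^3}{8N}=-\frac{\mu^3}{18}<0.\qquad∎
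$$

## Appendix C. From One Ascent Pair to a Trap

We build a closed curve compatible with the conditioner, realize it as an attracting orbit on a PL function, and show that the discrete algorithm stays near it.

### C.1 Notation

Let the $p_k$ be odd polynomials with $\bar p'(0)>0$ and $\bar p>0$ on $(0,1]$. Let $(U,M)$ be an ascent pair in $\mathbb R^{m\times n}$ with $\|M\|=1$.

We work in $\mathbb R^{(m+1)\times(n+1)}$. Put $U_*=\operatorname{diag}(U,0)$, identify $M$ with $\operatorname{diag}(M,0)$, and let $Z=e_{m+1}e_{n+1}^\top$. Write $\mathcal T=U_*^\perp$, let $\mathcal P_*$ be the projection onto $\mathcal T$, and set $\mathcal Q(G)=Q(U_*,G)$. This map is smooth away from zero, odd, and invariant under positive scaling.

Let $\Phi$ denote the $K$ projected steps of (1) without the initial normalization. The two diagonal blocks evolve separately, so

$$
\mathcal Q(Z\cos\psi+M\sin\psi)=\bar p(\cos\psi)\,Z+\Phi(M\sin\psi), \tag{13}
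$$

where the last term lies in the upper-left block.

The derivative $D\mathcal Q(Z)$ annihilates $Z$. It multiplies tangent perturbations of the upper-left block by $\bar p'(0)$. It multiplies off-diagonal perturbations of the last row, or of the last column, by $\bar p(1)$, because these keep the matrix of rank one and orthogonal to $U_*$. Hence $D\mathcal Q(Z)$ restricts to a symmetric positive definite operator $\mathcal B$ on $\mathcal T\cap Z^\perp$.

### C.2 A closed curve with zero net work

Choose a smooth odd function $\psi$ such that $\psi(s+\pi)=\psi(s)+\pi$, $\psi=0$ on $[-1,1]$, and $|\psi|<\pi/2$ on $(-\pi/2,\pi/2)$. Set

$$
e(s)=Z\cos\psi(s)+M\sin\psi(s),\qquad V(s)=\mathcal Q(e(s))=V_Z(s)Z+V_Y(s),
$$

with $V_Y$ in the upper-left block. By (13), $V_Z$ is even and is positive on $(-\pi/2,\pi/2)$, $V_Y$ is odd, and $V(s+\pi)=-V(s)$. The ascent property says that $\langle M,V_Y(\pi/2)\rangle<0$.

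By concentrating its mass near $\pi/2$, we can choose a smooth, positive, even, $\pi$-periodic function $v$ with

$$
\int_s^{\pi/2}v\,\langle M,V_Y\rangle<0\qquad(0\le s<\pi/2). \tag{14}
$$

Define $\gamma(s)=-\int_{-\pi/2}^svV$, with components $\gamma_Z$ and $\gamma_Y$. This curve is $2\pi$-periodic and has nonzero velocity.

The curve is also simple. The coordinate $\gamma_Z$ is strictly decreasing on $[-\pi/2,\pi/2]$, and the symmetries above give

$$
\gamma_Z(\pi-s)=\gamma_Z(s),\qquad \gamma_Y(\pi-s)=-\gamma_Y(s).
$$

For $|s|<\pi/2$ we have $\gamma_Y(s)=\int_{|s|}^{\pi/2}vV_Y$, which is nonzero by (14). So the two halves meet only at their endpoints. Denote the image of $\gamma$ by $\Gamma$.

The function $\langle e,V\rangle$ is positive at $s=\pi$ and negative at $s=\pi/2$. Adding a suitable bump near one of these points to the constant 1 gives a smooth $2\pi$-periodic $\lambda>0$, equal to 1 on $[-1,1]$, such that $G(s)=\lambda(s)e(s)$ satisfies

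$$
\int_0^{2\pi}\langle G,\gamma'\rangle\,ds=0. \tag{15}
$$

### C.3 A PL function with the prescribed gradients

The tangent matrix $e_{m+1}e_1^\top$ is orthogonal to every $\gamma(s)$ and $G(s)$. Write points of $\mathcal T$ as $E=(E',w)$, where $w$ is the coordinate along this matrix.

For $E'$ near $\Gamma$, let $\gamma(s)$ be the nearest point of $\Gamma$, and define

$$
F_0(E')=\int_0^s\langle G,\gamma'\rangle+\langle G(s),E'-\gamma(s)\rangle .
$$

This is smooth and, by (15), single-valued. Differentiation gives $\nabla F_0(\gamma(s))=G(s)$. Using a cutoff, extend $F_0$ from a smaller neighborhood of $\Gamma$ so that it equals $\frac12\|E'\|^2$ outside a compact set.

We next use $w$ to remove unwanted critical points. Choose smooth functions as follows:

- $\chi$ is supported in $(-1,1)$ and equals 1 near 0.
- $\vartheta(E')\in[0,1]$ equals 1 near $\Gamma$ and has compact support inside $\{\nabla F_0\ne0\}$.
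- $\omega$ is supported in $(-1,1)$, with $\omega(0)=1$, $\omega<1$ elsewhere, and $\int_{-1}^0(t+2)\omega\,dt=\int_0^1(t+2)\omega\,dt=0$.

For $C>0$, put

$$
F_1(E',w)=\chi(w)F_0(E')+\frac{1-\chi(w)}2\|E'\|^2+C\int_{-2}^w(t+2)\big(1-\vartheta(E')\omega(t)\big)\,dt .
$$

Outside a compact subset of $\{|w|<1\}$, this equals the quadratic $\frac12\|E'\|^2+\frac C2(w+2)^2$. For $|w|<1$,

$$
\partial_wF_1=\chi'(w)\big(F_0-\tfrac12\|E'\|^2\big)+C(w+2)(1-\vartheta\omega).
$$

The first term is bounded. On the support of $\chi'$, the second is at least a positive constant times $C$. Thus, for large $C$, the derivative $\partial_wF_1$ is positive except where $w=0$ and $\vartheta=1$. At those points $\nabla_{E'}F_1=\nabla F_0\ne0$.

Hence $(0,-2)$ is the only critical point of $F_1$, and $\nabla F_1(\gamma(s))=G(s)$.

### C.4 Making the curve attract

The arc $\gamma([-1,1])$ is a segment parallel to $Z$, along which $\nabla F_1=Z$. Let $E^\circ$ be the component of $E-\gamma(0)$ orthogonal to $Z$. Let $b\ge0$ be a nonzero smooth bump supported in the interior of the range of $\gamma_Z$ on this segment. Define

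$$
F(E)=F_1(E)+\frac\Lambda2\,b(\langle E,Z\rangle)\,\|E^\circ\|^2\,\chi\big(\|E^\circ\|^2/r^2\big).
$$

We choose $\Lambda$ large first, and then $r$ small.

For small $r$, the support of the added term meets $\Gamma$ only inside the segment. Its gradient vanishes on $\Gamma$ and is $O(\Lambda r)$ everywhere, so it creates no critical point.

Thus $F$ equals a positive definite quadratic outside a compact set on which $\nabla F\ne0$. It follows that $F$ has a Lipschitz gradient and a unique critical point, which is its global minimizer. The PL inequality holds outside the compact set because it holds for the quadratic, and inside by compactness.

By construction, $\Gamma$ is a periodic orbit of

$$
\dot E=-\mathcal Q(\nabla F(E)). \tag{16}
$$

Along the segment, $\nabla^2F_1Z=0$. A perturbation $\xi\perp Z$ therefore stays orthogonal to $Z$ and obeys $\dot\xi=-\mathcal B(\nabla^2F_1+\Lambda bI)\xi$. Consequently,

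$$
\frac{d}{dt}\langle\xi,\mathcal B^{-1}\xi\rangle=-2\langle\xi,\nabla^2F_1\xi\rangle-2\Lambda b\|\xi\|^2\le(C'-c'\Lambda b)\langle\xi,\mathcal B^{-1}\xi\rangle,
$$

with $C',c'>0$ independent of $\Lambda$ and $r$.

So the derivative of the transition between the normal hyperplanes at the two ends of the segment tends to zero as $\Lambda\to\infty$. The derivative of the transition along the rest of $\Gamma$ is independent of $\Lambda$ and $r$. Fix $\Lambda$ so that the Poincaré map has derivative of norm less than one.

The standard stability criterion for periodic orbits [15, Chapter 12] now gives constants $C'',c''>0$ such that the flow $\phi_t$ of (16) satisfies, near $\Gamma$,

$$
\operatorname{dist}(\phi_tE,\Gamma)\le C''e^{-c''t}\operatorname{dist}(E,\Gamma).
$$

Choose $\tau>0$ with $C''e^{-c''\tau}\le1/2$, and set

$$
\mathcal V(E)=\int_0^\tau\operatorname{dist}(\phi_tE,\Gamma)^2\,dt .
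$$

Near $\Gamma$, this function is smooth and comparable to $\operatorname{dist}(E,\Gamma)^2$. Its derivative along (16) is at most $-\frac34\operatorname{dist}(E,\Gamma)^2$.

For small $\ell>0$, the local sublevel set $\mathcal N=\{\mathcal V\le\ell\}$ is a compact neighborhood of $\Gamma$ on which $\nabla F$ and $\mathcal Q(\nabla F)$ do not vanish. There is then $\delta>0$ such that

$$
E\in\mathcal N,\quad 0\le\alpha\le\delta,\quad \xi\in\mathcal T,\quad\|\xi\|\le\delta\quad\Longrightarrow\quad E-\alpha\big(\mathcal Q(\nabla F(E))+\xi\big)\in\mathcal N. \tag{17}
$$

Indeed, where $\mathcal V\le\ell/2$ this follows from continuity. Where $\ell/2\le\mathcal V\le\ell$, it follows from Taylor's formula and the uniformly negative derivative of $\mathcal V$.

### C.5 The discrete recurrence

For small $\epsilon>0$, define

$$
f(W)=\epsilon F(\mathcal P_*W/\epsilon)+\frac{(\langle W,U_*\rangle-1)^2}{2\epsilon}.
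$$

This is a sum of PL functions in orthogonal variables. It is PL, has a Lipschitz gradient, and has a unique critical point. Let

$$
\mathcal K=\big\{\rho U:\ \|U\|=1,\ \langle U,U_*\rangle>0,\ \mathcal P_*U/\epsilon\in\mathcal N,\ |\rho-1|\le\epsilon^{3/2}\big\},
$$

which has nonempty interior. Below, implied constants are independent of $\epsilon$, $\beta$, $t$ and the step sizes.

If $W_t\in\mathcal K$, write $E_t=\mathcal P_*U_t/\epsilon$. Then $\|U_t-U_*\|=O(\epsilon)$ and $\langle U_t,U_*\rangle=1-O(\epsilon^2)$. Differentiating $f$ gives

$$
G_t^\rho=\frac{\rho_t-1}{\epsilon}+O(\epsilon),\qquad G_t^\perp=\nabla F(E_t)+O(\epsilon). \tag{18}
$$

The same estimates hold for the components of any $g_t$ with $\|g_t-G_t\|\le\epsilon^2$.

**Theorem 3 (Trapping on a PL objective).** *Let $p_1,\dots,p_K$ be odd polynomials with $\bar p'(0)>0$ and $\bar p>0$ on $(0,1]$. Suppose they have an ascent pair in $\mathbb R^{m\times n}$. Then there exist a $C^\infty$ PL function $f$ on $\mathbb R^{(m+1)\times(n+1)}$, with Lipschitz gradient and a unique critical point, a nonempty open set $\mathcal O$, and constants $c,\eta_0>0$ with the following property. For every $\beta\in[0,1)$ and $W_0\in\mathcal O$, recurrence (4) satisfies (8) whenever, for all $t$,*

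$$
0\le\eta_{\mathrm{dir},t}\le(1-\beta)\eta_0,\qquad 0\le\eta_{\rho,t}\le\eta_0,\qquad \|g_t-G_t\|\le\eta_0 .
$$

*Proof.* Take $\eta_0=\epsilon^2$, let $\mathcal O$ be the interior of $\mathcal K$, and put $q=1+\max_{\mathcal N}\|\mathcal Q(\nabla F)\|$. Assume inductively that $W_0,\dots,W_t\in\mathcal K$ and that $\|Q_j\|\le q$ for $j<t$.

*Radius.* The floor is inactive, and (18) gives, for small $\epsilon$,

$$
|\rho_{t+1}-1|\le\Big(1-\frac{\eta_{\rho,t}}\epsilon\Big)\epsilon^{3/2}+\eta_{\rho,t}\,O(\epsilon)\le\epsilon^{3/2}.
$$

*Momentum.* For $1\le j\le t$, we have $\|U_j-U_{j-1}\|=O((1-\beta)\epsilon^2)$ and $\|B_{j-1}\|=O(1/(1-\beta))$. Hence the last term in

$$
M_j=\beta M_{j-1}+\mathcal P_j(g_j)+\beta(\mathcal P_j-\mathcal P_{j-1})(B_{j-1})
$$

is $O(\epsilon^2)$. Also $\|E_t-E_{t-j}\|=O(j(1-\beta)\epsilon)$. Unrolling the recurrence and using (18),

$$
M_t=\sum_{j=0}^t\beta^j\Big[\nabla F(E_t)+O\big(\epsilon+j(1-\beta)\epsilon\big)\Big].
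$$

Since $(1-\beta)\sum_{j\le t}j\beta^j\le\sum_{j\le t}\beta^j$, the matrix $M_t$ is a positive multiple of $\nabla F(E_t)+O(\epsilon)$.

*Direction.* The map $Q$ is polynomial in $(U,M/\|M\|)$, and $\nabla F$ is bounded away from zero on $\mathcal N$. Therefore $Q_t=\mathcal Q(\nabla F(E_t))+O(\epsilon)$, and $\|Q_t\|\le q$. From $U_{t+1}=U_t-\eta_{\mathrm{dir},t}Q_t+O(\eta_{\mathrm{dir},t}^2)$ we get

$$
E_{t+1}=E_t-\frac{\eta_{\mathrm{dir},t}}\epsilon\Big(\mathcal Q(\nabla F(E_t))+O(\epsilon)\Big).
$$

For small $\epsilon$, (17) gives $E_{t+1}\in\mathcal N$, and $\langle U_{t+1},U_*\rangle$ stays positive. This closes the induction.

Fix such an $\epsilon$. By (18), $\|G_t^\perp\|\ge\frac12\min_{\mathcal N}\|\nabla F\|>0$ for all $t$. If $L$ is a Lipschitz constant of $\nabla f$, then $f(W_t)-f^*\ge\|G_t\|^2/(2L)$. This proves (8). ∎

Along these trajectories the radius and $\|Q_t\|$ are bounded above and away from zero, the gradients and momenta are bounded, and the angles are small. The tangent gradient is Lipschitz on $\mathcal K$. These are the remaining hypotheses of Theorem 1 in [2].

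## Appendix D. A Single Final Projection

**Proposition 4 (Alignment without intermediate projections).** *Let every $p_k$ be (2), let $r=\min\{m,n\}$, and let $M\ne0$ be tangent at $U$. Then $\widetilde Q=\mathcal P_U(\bar p(M/\|M\|))$ satisfies $0.68\le\|\widetilde Q\|\le1.21\sqrt r$ and*

$$
\langle M,\widetilde Q\rangle\ge0.68\,\max\big\{r^{-1/2},\ 1-0.17\,r\,3^{-K}\big\}\,\|M\|_* .
$$

*In particular, (3) holds with $c_{\mathrm{NS}}=0.64$ when $r\le65$ and $K\ge5$.*

*Proof.* On $[0,1.21]$, the polynomial $p$ has local maximum $1.202\ldots$ and interior local minimum $0.681\ldots$, and $p(t)\ge3t$ for $t\le0.31$. Hence $p$ preserves this interval and $p(t)\ge\min\{3t,0.68\}$ on it. By induction, $\min\{3^Kt,0.68\}\le\bar p(t)\le1.21$ on $[0,1]$. This gives the upper bound on $\|\widetilde Q\|$.

Normalize $\|M\|=1$, and let $t_i$ be the singular values of $M$. As in [14], tangency of $M$ gives

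$$
\langle M,\widetilde Q\rangle=\langle M,\bar p(M)\rangle=\sum_it_i\,\bar p(t_i).
$$

Since $\bar p(t)\ge0.68\,t$, this sum is at least $0.68$. That gives the lower bound on $\|\widetilde Q\|$ and, using $\|M\|_*\le\sqrt r$, the first alignment bound.

For the second, put $\tau=0.68\cdot3^{-K}$. Then

$$
t\,\bar p(t)\ge0.68\,t\min\{t/\tau,1\}\ge0.68\,(t-\tau/4).
$$

Summing over the singular values and using $\|M\|_*\ge1$ completes the proof. ∎
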